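# Admissibility of Plug-in Estimation of Size Indices under Ewens Sampling Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Ewens sampling formula, the expected number $R_i$ of types appearing $i$ times in a population of size $N$ is usually estimated by plugging in a maximum likelihood or bias-adjusted estimate from a sample of size $n$. We ask whether any estimator improves on this choice over the whole parameter space. For all sufficiently large $n$, the plug-in estimator of $R_1$, the expected number of population uniques, is admissible under squared error loss for every $N$. For each $i\ge2$ there is a threshold. The estimator is inadmissible if $n\le N\le c_i n^{3-1/i}$ and admissible if $N\ge C_i n^{3-1/i}$, where $c_i$ and $C_i$ are positive constants.

**Keywords:** Admissibility, Ewens Distribution, Moment Problem, Population Unique.

## 1 Introduction

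The sampling formula of Ewens (1972) describes how $N$ individuals are divided into types. Let $S_i$ be the number of types with exactly $i$ members, and let $K_N=\sum_iS_i$. For $\theta>0$ and $\sum_jjs_j=N$,
$$P(S_1=s_1,\dots,S_N=s_N)=\frac{N!}{\theta(\theta+1)\cdots(\theta+N-1)}\prod_{j=1}^N\frac{(\theta/j)^{s_j}}{s_j!}.$$
The $S_i$ are called size indices. Their expectations are (Watterson, 1974)
$$R_i(\theta)=\frac{\theta}{i}\prod_{j=1}^i\frac{N-j+1}{\theta+N-j}.$$
A simple random sample of size $n$ follows the same formula with $n$ in place of $N$, and its number of types $K_n$ is sufficient for $\theta$.

Hirose and Mano (2021) studied the naive estimator $R_i(\hat\theta_{ML})$. They also constructed an adjusted maximum likelihood estimator $\hat\theta_A$, related to that of Firth (1993), which reduces the bias for all $i$ at once. After truncation, the two plug-in estimators have the same mean squared error up to $o((\log n)^{-2})$ for bounded $\theta$. Such an expansion leaves a basic question open: is there an estimator whose exact mean squared error is never larger, and is sometimes smaller? If there is none, the plug-in estimator is *admissible*.

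On finite sample spaces, admissible rules are characterized as stepwise Bayes rules (Johnson, 1971; Brown, 1981). For a binomial probability, Skibinsky and Rukhin (1989) expressed this as a moment problem. The closest result to ours is that of Brown, Chow and Fong (1992): the maximum likelihood estimator of the binomial variance is admissible exactly when there are at most five trials. The criterion of Ghosh and Sinha (1981) concerns second-order risk, and does not decide exact admissibility. We know of no admissibility result for the plug-in estimators of $R_i$.

The general characterization is hard to apply here, because the estimates are roots of polynomials of degree about $n$, and about $n$ moment conditions must hold exactly. We solve this moment problem for $i=1$, which gives admissibility for every $N$. For $i\ge2$, we show that the answer changes when $N$ is of order $n^{3-1/i}$. The results cover $\hat\theta_{ML}$, $\hat\theta_A$ and a class of other adjustments.

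Section 2 defines the estimators and states the moment criterion. Section 3 contains the main results, Section 4 applies them to disclosure control, and Section 5 concludes. The proofs are in the appendices.

## 2 Plug-in Estimators and a Moment Criterion

Consider the estimating equation
$$\eta(\theta)\equiv\sum_{j=1}^{n-1}\frac{\theta}{\theta+j}+a(\theta)=K_n-1 .$$
The choice $a=0$ gives $\hat\theta_{ML}$. The estimator $\hat\theta_A$ corresponds to
$$a_A(\theta)=\theta\,\frac{\sum_{j=1}^{n-1}j(\theta+j)^{-3}}{\sum_{j=1}^{n-1}j(\theta+j)^{-2}}.$$
Both satisfy condition R2 of Appendix A. Under that condition and for large $n$, $\eta$ increases from $0$ to $d\equiv\eta(\infty)\in\{n-1,n\}$, so the equation has a unique root $\hat\theta\in[0,\infty]$. At the endpoints we define $R_i(\hat\theta)$ by continuity.

It is convenient to put
$$X=d+1-K_n,\qquad \lambda=\frac{n^2}{2\theta},\qquad \phi(\lambda)=d-\eta(\theta),\qquad \ell=\phi^{-1}.$$
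Then $X$ takes the values $1,\dots,d$, and also $0$ when $d=n-1$. Its law has the form $P(X=k)=w_k\lambda^k/Z(\lambda)$ with $w_k>0$. The estimate of $\lambda$ at $X=k$ is $\ell_k=\ell(k)$, with $\ell_0=0$ and $\ell_d=\infty$. Moreover, $R_i$ is a constant multiple of $1/U(\lambda)$, where
$$U(\lambda)=\lambda\prod_{j=1}^i\Big(1+\frac{n^2}{2(N-j)\lambda}\Big)=\lambda+e_1+W(\lambda),\qquad W(\lambda)=\sum_{l=1}^{i-1}e_{l+1}\lambda^{-l}.$$
Here $e_l$ is the $l$th elementary symmetric function of the numbers $n^2/\{2(N-j)\}$, $1\le j\le i$. Define
$$\Delta_k(\lambda)=\lambda^k\{U(\lambda)-U(\ell_k)\},\qquad 1\le k\le d-1.$$
We call an estimator *uniformly improvable* if another estimator has strictly smaller mean squared error at every $\theta>0$.

**Lemma 1.** *Let $d\ge3$, let $\ell_1,\dots,\ell_{d-1}$ be any positive numbers, and let $T=1/U(\ell_X)$ estimate $1/U(\lambda)$.*

*(i) Suppose that a nonzero positive measure $\rho$ on $(0,\infty)$ satisfies $\int\lambda^kU\,d\rho<\infty$ and $\int\Delta_k\,d\rho=0$ for $1\le k\le d-1$. Then $T$ is admissible.*

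*(ii) If a linear combination $\sum_kq_k\Delta_k$ is positive on $(0,\infty)$, then $T$ is uniformly improvable.*

*(iii) If $T$ is not uniformly improvable, some nonzero, finitely supported positive measure $\rho$ on $(0,\infty)$ satisfies $\int\Delta_k\,d\rho=0$ for $2\le k\le d-2$.*

This is a version of the classical stepwise Bayes criterion. A short proof is given in Appendix C.1.

## 3 Admissibility of the Plug-in Estimators

### 3.1 Population uniques

For $i=1$ we have $\Delta_k=\lambda^k(\lambda-\ell_k)$, which does not involve $N$. The criterion asks whether the estimates are the successive moment ratios of a measure.

**Theorem 1.** *Under conditions R1 and R2, there is $n_1$ such that the following holds for $n\ge n_1$.*

*(i) There is a positive measure $\rho_0$ on $(0,\infty)$ with $\int\lambda^k\,d\rho_0=\ell_1\cdots\ell_{k-1}$ for $1\le k\le d$.*

*(ii) For every $N\ge2$, the estimator $R_1(\hat\theta)$ is admissible.*

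The proof is in Appendix B.1. It uses the equation $M(z+1)=\ell(z)M(z)$, which is known to produce moment sequences when $\ell$ is a Bernstein function (Bertoin and Yor, 2001; Patie and Savov, 2018). Our $\ell$ has a pole at $d$, and we continue it only to a bounded domain. Mellin inversion there gives a positive density whose moments have relative errors $O(e^{-1.3d})$. Correcting these errors amplifies them by at most $2^{d+o(d)}$, so positivity survives.

### 3.2 Higher size indices

**Theorem 2.** *Let $i\ge2$. Under conditions R1 and R2, there are positive constants $c_i$, $C_i$ and $n_i$ such that the following holds for $n\ge n_i$.*

*(i) If $n\le N\le c_in^{3-1/i}$, then $R_i(\hat\theta)$ is uniformly improvable.*

*(ii) If $N\ge C_in^{3-1/i}$, then $R_i(\hat\theta)$ is admissible.*

The two parts are proved in Appendices B.2 and B.3.

**Remark 3.1.** The exponent can be read informally as follows. For $i\ge2$ the function $R_i$ is unimodal, and the largest finite estimate of $\theta$ is about $n^2/2$. When $N\gg n^2$, the other parameter value with the same $R_i$ is of order $(N^i/n^2)^{1/(i-1)}$. The polynomials in Lemma 1 resolve $\lambda$ down to order $1/n$, that is, $\theta$ up to order $n^3$. The two scales agree when $N\asymp n^{3-1/i}$. In particular, inadmissibility persists long after all finite estimates have moved to the increasing part of $R_i$.

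**Remark 3.2.** Hirose and Mano (2021) truncate $\hat\theta$ at a fixed constant $C_+$. For large $n$, this makes even the estimator of $R_1$ uniformly improvable. Indeed, $\eta(C_+)\asymp\log n$, so the truncated estimates satisfy $\ell_2=\ell_3\ne\ell_{d-2}$. A measure as in Lemma 1(iii) would satisfy $\int\lambda^2(\lambda-\ell_2)^2d\rho=0$. It would be concentrated at $\ell_2$, contradicting $\int\Delta_{d-2}\,d\rho=0$.

## 4 Application to disclosure control

In disclosure control the types are the cells of a table, and cells with few members are at risk of identification. For $n<N$, the expected number of individuals unique in both the sample and the population is $(n/N)R_1$. The probability that a sample unique is a population unique is
$$\frac{\theta+n-1}{\theta+N-1}=\frac{n-1}{N-1}+\frac{N-n}{N(N-1)}R_1 .$$
Nonconstant affine transformations preserve admissibility, so the theorems give the following.

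**Corollary 1.** *Let $\hat\theta$ be $\hat\theta_{ML}$ or $\hat\theta_A$, and fix $I\ge2$. For large $n$ and all $N>n$, the plug-in estimators of $R_1$ and of the two risk measures above are admissible. If also $N=o(n^{5/2})$, the plug-in estimators of $R_2,\dots,R_I$ are uniformly improvable for large $n$.*

The last condition holds for any fixed sampling ratio. Thus using one of these estimates of $\theta$ for all size indices is inadmissible under the sum of the squared errors. An improved estimator can be kept nonnegative, since projection onto the closure of the range of $R_i$ does not increase the loss.

## 5 Conclusion and Discussion

For large samples, neither the naive nor the adjusted estimator of $R_1$ can be dominated. For each higher size index, both can be dominated until the population size reaches order $n^{3-1/i}$.

These statements concern exact risks, but the constants are not explicit. We have not shown that Theorem 1 holds for every $n$, and we have not determined the behavior between $c_in^{3-1/i}$ and $C_in^{3-1/i}$. Theorem 2(i) also gives no lower bound on the size of the improvement.

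## Appendix A Regularity conditions and related results

We write $z=x+\mathrm iy$. For $3\pi/4<\alpha<\pi$, let
$$\Omega_\alpha=\{|\arg(\theta+\alpha/4)|<\alpha\}\cup\{|\theta|>4n/\alpha\}\cup\{\infty\}.$$

**R1.** The parameter space is $(0,\infty)$, the loss is squared error, and $i$ is fixed.

**R2.** For each $\alpha$ and all large $n$, the function $a$ is analytic on $\Omega_\alpha$ and bounded there uniformly in $n$. It is real on the real axis, $a(0)=0$, and $a(\infty)\in\{0,1\}$.

Below, $n$ is large. The positive constants $c,C$ may change from line to line, and depend only on $i$ and the adjustment.

**Lemma 2.** *The function $a_A$ satisfies R2. Under R2, $\eta$ is strictly increasing on $[0,\infty]$, and there is $\kappa\in(0,1/10)$ such that*
$$\ell(z)=\frac{d\cdot z}{d-z}\,e^{g(z)},$$
*where $g$ is analytic on*
$$\mathcal D=\{|y|<5d/4,\ -\kappa d<x<d+\kappa(\log n+|y|)\}$$
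*and real on the real axis. Moreover, $g(0)=o(1)$, $\operatorname{Re}g\ge-C$, and $-o(1)\le\operatorname{Im}g\le\pi$ uniformly for $y\ge0$.*

Put $r(z)=\log n+|d-z|$. A point of $[-2,d+2]\times[-d,d]$ has distance at least $cr(z)$ from $\partial\mathcal D$. Since $|\operatorname{Im}g|\le\pi$, the derivative estimates for harmonic functions give, on this rectangle,
$$g'=O(r^{-1}),\qquad g''=O(r^{-2}),\qquad g=O(\log n),\qquad |1/\ell(z)|\le C/|z|. \tag{1}$$
The last bound uses $\operatorname{Re}g\ge-C$. Similarly, $g=O(1)$ on $[0,3d/4]$ and on $|z|\le\kappa d/2$. Harmonic measure in a half-disc of radius $cr(x)$ gives
$$\operatorname{Im}g(x+\mathrm iy)\ge-o(1)\min\{1,y/r(x)\},\qquad g'(x)\ge-o(1)/r(x)\qquad(0\le x,y\le d). \tag{2}$$

For integers $-1\le p\le d$, let $\mathcal R_p=[p+\frac12,d+\frac32]\times[-d,d]$. Let $\mathcal H_p$ be the class of functions continuous on $\mathcal R_p$, analytic inside, and real on the real axis.

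**Lemma 3.** *Let $w\in\mathcal H_p$ satisfy $|w(z)|\le(L+|z-z_0|)^{-2}$, with $L\ge1$ and $z_0$ real. Then some $f\in\mathcal H_p$ satisfies $|f|\le C/L$ and $f(z+1)-f(z)=w(z)$ whenever $z,z+1\in\mathcal R_p$.*

Apply this on $\mathcal R_{-1}$ to $w(z)=g(z)-\int_{z-1/2}^{z+1/2}g$, which is $O(r^{-2})$. We obtain $f_*=O(1/\log n)$. Define
$$M(z)=\text{const}\cdot\Gamma(z)\Gamma(d+1-z)\,d^{\,z}\exp\Big\{\int_1^zg(s-\tfrac12)\,ds+f_*(z)\Big\},\qquad M(1)=1 .$$
Then $M(z+1)=\ell(z)M(z)$, so $M(k)=\ell_1\cdots\ell_{k-1}$. The only poles of $M$ in $\mathcal R_{-1}$ are $0$ and $d+1$, and the residue at $0$ is $r_0=e^{-g(0)}\to1$. The bounds on $g$ give
$$M(k)\ge c\quad(1\le k\le d),\qquad M(p+\tfrac12),\ M(p+1)\le C^{p+1}p!\quad(0\le p\le d/2). \tag{3}$$

**Lemma 4.** *There are constants $C_*\ge1$ and $\delta_0>0$, and a positive function $\Phi$ on $(0,\infty)$, with the following properties. Put*
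$$d\mu=\Phi(\lambda)\frac{d\lambda}{\lambda},\qquad \chi(\lambda)=\{d\min(\lambda,1)\}^{-1/2},\qquad A_k=\min\{(C_*d)^k,\ 2.1^d\,1.1^k\}.$$

*(i) For $1\le k\le d$, $\int\lambda^kd\mu=M(k)\{1+O(e^{-1.3d})\}$. On $(0,1]$, $\Phi\asymp1$ and $\Phi=r_0+O(\lambda^{1/2})$.*

*(ii) Let $0\le p\le d/2$ and $f\in\mathcal H_p$ with $|f|\le1$. There is a real function $\beta_f$ such that*
$$|\beta_f|\le C^{p+1}p!\,\min(\lambda,1)^{-p-1/2},\qquad \int\lambda^k\beta_f\,d\mu=M(k)\{f(k)+O(e^{-1.3d})\}\quad(p<k\le d).$$

*(iii) There are real functions $\beta_1,\dots,\beta_d$, vanishing on $(0,\delta_0/d)$, such that*
$$|\beta_k|\le A_k\chi,\qquad \int\lambda^j\beta_k\,d\mu=M(k)\mathbf 1\{j=k\}\quad(1\le j\le d).$$

Since $2.1\times1.1<e^{1.3}$, we have
$$1.1\le A_{k+1}/A_k\le C_*d,\qquad e^{-1.3d}\sum_{k\le d}A_k\to0. \tag{4}$$

## Appendix B Proof of Theorems

### B.1 Theorem 1

Fix $0<\delta\le\min\{\delta_0,1/(2C_*)\}$. By Lemma 4(i) and (3),
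$$\epsilon_k\equiv1-\frac1{M(k)}\int_{\delta/d}^\infty\lambda^kd\mu=O\{e^{-1.3d}+(\delta/d)^k\}.$$
The measure
$$\rho_0=\Big(\mathbf 1_{[\delta/d,\infty)}+\sum_{k=1}^d\epsilon_k\beta_k\Big)\mu$$
has moments exactly $M(1),\dots,M(d)$. By (4), $\sum_kA_k|\epsilon_k|\le C\delta+o(1)$. Also, $\chi\le\delta_0^{-1/2}$ on the supports of the $\beta_k$. For a sufficiently small $\delta$, fixed from now on, it follows that
$$\tfrac12\mu\le\rho_0\le\tfrac32\mu\quad\text{on }[\delta/d,\infty), \tag{5}$$
and $\rho_0$ vanishes elsewhere. This proves (i).

For $i=1$ we have $\int\Delta_k\,d\rho_0=M(k+1)-\ell_kM(k)=0$, whatever the value of $N$. Lemma 1(i) gives (ii). ∎

### B.2 Theorem 2(i)

Suppose the assertion fails. Then there is a sequence with $n\to\infty$ and $n\le N=o(n^{3-1/i})$ along which the estimator is not uniformly improvable. Put $t=n^2/(2N)$, so that $e_l\sim\binom ilt^l$. We may assume that $t$ converges in $[0,\infty]$. In the first two cases, $\rho$ is the measure of Lemma 1(iii), and $m_k=\int\lambda^kd\rho$.

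**Case 1: $t\to\infty$.** The coefficients of $s\mapsto U(ts)/t$ converge to those of $s(1+1/s)^i$. This function is strictly convex in $\log s$, with a nondegenerate minimum at $s=i-1$. Let $\lambda^*\sim(i-1)t$ minimize $U$, and put
$$V=U/U(\lambda^*)-1,\qquad k^*=\phi(\lambda^*).$$
Since $\lambda^*\to\infty$ and $\lambda^*=O(n)$, we have $k^*\to\infty$ and $d-k^*\ge cn$.

By (1) and (2), $(\log\ell)'\asymp1/k^*$ and $(\log\ell)''=O(k^{*-2})$ on $[k^*-4,k^*+4]$. Hence there are positive numbers $\sigma_n\to0$ with
$$V(\ell_j)=\sigma_n\{(j-k^*)^2+o(1)\},\qquad |j-k^*|\le4 .$$
The moment equations read $\int\lambda^jV\,d\rho=V(\ell_j)m_j$. For each $\epsilon>0$ we have $|\lambda/\lambda^*-1|\le\epsilon+C_\epsilon V(\lambda)$. Thus $m_{j+1}/m_j\sim\lambda^*$ for these $j$.

Take $k=\lceil k^*\rceil+2$. The Cauchy–Schwarz inequality for the measure $V\rho$ gives
$$V(\ell_k)^2\le\{1+o(1)\}V(\ell_{k-1})V(\ell_{k+1}).$$
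With $x=k-k^*\in[2,3]$, this says $x^4\le(x^2-1)^2+o(1)$, a contradiction.

**Case 2: $t\to t_0\in(0,\infty)$.** Now $\ell_k\to k$ for fixed $k$, and $U\to U_0=\lambda(1+t_0/\lambda)^i$. Normalize $m_2=1$. For fixed $k\ge2$,
$$m_{k+1}\le\int\lambda^kU\,d\rho=U(\ell_k)m_k,$$
so these integrals are bounded in $n$. Since $U\ge\lambda+e_2/\lambda$, the probability measures $\lambda^2\rho$ are tight on $(0,\infty)$. Passing to a subsequence and using uniform integrability, we obtain a nonzero measure $\rho_\infty$ whose transforms
$$m(z)=\int\lambda^zd\rho_\infty,\qquad m^*(z)=\int\lambda^zU_0\,d\rho_\infty$$
satisfy
$$m^*(z)=U_0(z)m(z) \tag{6}$$
at $z=3,4,\dots$.

Since $m(k+1)\le\{k+O(1)\}m(k)$, log-convexity gives $|m(z)|+|m^*(z)|\le C^x\Gamma(x)$ for $x\ge4$. Also, $\Gamma(x)/|\Gamma(z)|\le e^{\pi|y|/2}$ there. Carlson's theorem (Titchmarsh, 1939, §5.8) states that a function analytic and $O(e^{Cx+b|y|})$ in a right half-plane, with $b<\pi$, is zero if it vanishes at the integers there. Applied to $(m^*-U_0m)/\Gamma$, it extends (6) to $x\ge4$.

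Let $x_0$ be the left abscissa of convergence of $m^*$. If finite, it is a singular point of $m^*$, because the measure is positive (Widder, 1941, Chapter II, §5). But $U_0\ge c/\lambda$, so $m$ is analytic for $x>x_0-1$. Thus $x_0>0$ would contradict (6).

Hence (6) holds for all $z>0$. At the minimizer $z=(i-1)t_0$ of $U_0$, it gives
$$\int\lambda^z(U_0-\min U_0)\,d\rho_\infty=0 .$$
So $\rho_\infty$ is concentrated at the minimizer. Then (6) forces $U_0(k)=\min U_0$ for every $k\ge3$, a contradiction.

**Case 3: $t\to0$.** We construct a positive combination as in Lemma 1(ii). Put
$$B=t^{-i/(i-1)},\qquad L=\min(B^2,\sqrt{Bd}),\qquad J=\lfloor\kappa d/8\rfloor,\qquad\bar\lambda=4\ell_J\asymp d .$$
The assumption $N=o(n^{3-1/i})$ means that $B=o(d)$. Hence $B=o(L)$, $L=o(d)$ and $\log L=O(\log(1/t))$.

Write $\ell(z)=z\gamma(z)$. Both $\gamma$ and $1/\gamma$ are bounded on $|z|\le4J$. So the $s$th Taylor coefficient of each fixed integer power of $\gamma$ is $O((4J)^{-s})$. Let $D=\lambda\,\partial_\lambda$. For a polynomial $q=\sum_{k=1}^Jq_k\lambda^k$,
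$$\mathcal Lq\equiv\sum_kq_k\Delta_k=(\lambda+W)q-\gamma(D)Dq-\sum_{l=1}^{i-1}e_{l+1}D^{-l}\gamma(D)^{-l}q, \tag{7}$$
where $D^{-1}q=\int_0^\lambda q(s)\,ds/s$.

Let $q$ be the Taylor polynomial of degree $J$ of
$$1-\Big(\frac{\sin\sqrt{L\lambda}}{\sqrt{L\lambda}}\Big)^{2i},$$
and put $v_1=\min(L\lambda,1)$ and $v_2=\min\{L\lambda,(L\lambda)^{1-i}\}$. The $k$th Taylor coefficient has modulus at most $(4i^2L)^k/(2k)!$. As $L\bar\lambda=o(J^2)$, the remainder and its image under $D$ are at most $e^{-J}\min(|\lambda|,1)$ in modulus on $|\lambda|\le e\bar\lambda$.

For $0<\lambda\le\bar\lambda$ and complex $|w|\le1$, we have $|\operatorname{Im}\sqrt{L\lambda e^w}|\le\sqrt{L\lambda}\,|w|=o(J)|w|$. Therefore
$$q(\lambda)\asymp v_1,\qquad |q(\lambda e^w)|\le Cv_1e^{J|w|/2},\qquad |Dq(\lambda e^w)|\le Cv_2e^{J|w|/2}.$$
It follows that, on $(0,\bar\lambda]$,
$$|D^sq|\le C(2J)^sv_1,\qquad|D^{s+1}q|\le C(2J)^sv_2\qquad(s\ge0).$$
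For $1\le s\le J$, this is Cauchy's estimate on $|w|=s/J$. For $s>J$, use $|D^sq|\le J^s\sum_k|q_k|\lambda^k\le J^se^{o(J)}v_2$. Summing the Taylor series of the powers of $\gamma$ gives
$$|\gamma(D)Dq|\le Cv_2,\qquad|D^{-l}\gamma(D)^{-l}q|\le Cv_1\{1+\log_+(L\lambda)\}^l .$$

Now $W\ge c(B\lambda)^{1-i}$, so $v_2/v_1\le(L\lambda)^{1-i}=o(W)$. Also, $\lambda+W\ge c(\lambda+t)$ and $e_{l+1}=O(t^2)$, so
$$e_{l+1}\{1+\log_+(L\lambda)\}^l=o(\lambda+W).$$
Thus the first term of (7) dominates, and $\mathcal Lq\ge c\lambda v_1$ on $(0,\bar\lambda]$. For $\lambda\ge\bar\lambda$, the coefficient bound gives $|\mathcal Lq|\le e^{o(J)}\lambda(\lambda/\bar\lambda)^J$.

Finally, let $q^*=(2\lambda/\bar\lambda)^J$, so that $\mathcal Lq^*=\{U(\lambda)-U(\ell_J)\}q^*$. This is at least $\lambda q^*/2$ for $\lambda\ge\bar\lambda$, and nonnegative for $\lambda\ge\ell_J$. For $\lambda<\ell_J$, its negative part is at most $CJ2^{-J}(\lambda/\ell_J)^J=o(\lambda v_1)$.

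Hence $\mathcal L(q+q^*)>0$ on $(0,\infty)$, and Lemma 1(ii) gives a contradiction. ∎

### B.3 Theorem 2(ii)

Let $\epsilon=\max_{1\le l<i}e_{l+1}d^l$. If $N\ge C_in^{3-1/i}$ with $C_i\ge1$, then
$$e_{l+1}d^l\le2^i(n^2/N)^{l+1}n^l\le2^iC_i^{-2}.$$
It therefore suffices to prove admissibility when $\epsilon$ is below a fixed constant. We do so by perturbing $\rho_0$.

Put $\omega_p=p!\,(C_{**}d)^{p+1/2}$, where $C_{**}\ge C_*$ is a large constant. For $u\in\mathbb R^d$, define
$$\|u\|=\inf\Big\{\sum_{0\le p\le d/2}\omega_p\sup|f_p|+\sum_{k=1}^dA_k|b_k|\Big\}.$$
The infimum is over all representations $u_k=\sum_{p<k}f_p(k)+b_k$ with $f_p\in\mathcal H_p$, $0\le p\le d/2$.

**Step 1: lifting a sequence to a measure.** We claim that for each $u$ there is a signed measure $\nu=\beta\mu$ on $[\delta/d,\infty)$ with
$$|\beta|\le C\|u\|\chi,\qquad\int\lambda^kd\nu=M(k)u_k\quad(1\le k\le d). \tag{8}$$
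We call $\nu$ a lift of $u$.

The terms $b_k$ are handled by Lemma 4(iii). For $f\in\mathcal H_p$ with $|f|\le1$, restrict $\beta_f$ to $[\delta/d,\infty)$. There it is bounded by $C^{p+1}p!\,(d/\delta)^{p+1/2}\chi$. By Lemma 4 and (3), its $k$th moment divided by $M(k)$ differs from $f(k)\mathbf 1\{k>p\}$ by at most
$$Ce^{-1.3d}+C^{p+1}p!\,(\delta/d)^{k-p-1/2}.$$
Since $C_*\delta\le1/2$, the sum of these errors with weights $A_k$ is at most $C^{p+1}p!\,(d/\delta)^{p+1/2}$. This is $O(\omega_p)$ if $C_{**}$ is large enough. Removing the errors by Lemma 4(iii) proves (8).

For fixed $j\ge0$, (8) also gives
$$\Big|\int\lambda^{-j}d\nu\Big|\le Cd^{\,j}\|u\|. \tag{9}$$

**Step 2: the size of a correction.** For a signed measure $\nu$ with moments $m_j$, define
$$(G\nu)_k=\sum_{l=1}^{i-1}e_{l+1}\sum_{j=k}^{d-1}\frac{m_{j-l}-\ell_j^{-l}m_j}{M(j+1)},\qquad1\le k\le d .$$
We claim that
$$\|G\nu\|\le C\epsilon\|u\|\quad\text{if $\nu$ is a lift of $u$},\qquad\|G\rho_0\|\le C\epsilon. \tag{10}$$

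Call the norm of $(\sum_{j=k}^{d-1}s_j)_k$ the *cost* of a sequence $(s_j)$. We use two rules.

(a) The cost is at most $11\sum_jA_j|s_j|$. This follows from (4).

(b) If $s_j=w(j)\mathbf 1\{j>p\}$, where $p\ge0$, $w\in\mathcal H_p$ and $|w|\le|z|^{-2}$, the cost is at most $C\omega_p/(p+1)$.

To see (b) for $p\le d/2$, use Lemma 3 to write the sum for $k>p$ as $f(d)-f(k)$, with $|f|\le C/(p+1)$. For $k\le p$, the sum is a constant of the same order, and $\sum_{k\le p}A_k\le11\omega_p$. For $p>d/2$, (b) follows from (a).

Fix $l$, and let $\nu$ lift $u$. The terms $\ell_j^{-l}m_j/M(j+1)=u_j/\ell_j^{l+1}$ cost $O(\|u\|)$, by (1), (a) and (b). The terms $m_{j-l}/M(j+1)$ with $j\le l$ cost $O(d^l\|u\|)$, by (9) and (a). For $j>l$, they equal $u_{j-l}w(j)$, where
$$w(z)=\frac1{\ell(z)\ell(z-1)\cdots\ell(z-l)}.$$
A component $b_k$ of $u$ then costs $O(A_{k+l}|b_k|)=O(d^lA_k|b_k|)$. On $\mathcal R_{p+l}$ we have $|w|\le C(p+1)^{1-l}|z|^{-2}$. So a component $f_p$ costs at most
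$$C\omega_{p+l}(p+1)^{-l}\sup|f_p|\le Cd^l\omega_p\sup|f_p|.$$
This proves the first bound in (10).

For $\rho_0$ we have $u_j\equiv1$, and the terms $\ell_j^{-l-1}$ cost $O(\omega_0)=O(d^{1/2})$. For the other terms, split
$$w=w\,d^{\,l-z}+w\,(1-d^{\,l-z}).$$
The first part is $O(d^{-1/2}|z|^{-2})$ on $\mathcal R_l$. The second has a removable singularity at $l$, and is $O(d^{1/2}|z|^{-2})$ on $\mathcal R_{l-1}$. By (b), each costs $O(d^l)$.

These two parts reproduce the terms with $j>l$, and contribute $r_0\log d/M(l+1)$ at $j=l$. Lemma 4(i) and the construction of $\rho_0$ give
$$m_0=r_0\log d+O(1),\qquad m_{j-l}=O(d^{\,l-j})\quad(j<l).$$
By (a), the remaining terms with $j\le l$ cost $O(d^l)$. This proves (10).

**Step 3: iteration.** For $s\ge0$, let $\rho_{s+1}$ be a lift of $G\rho_s$. By (10), $\|G\rho_s\|\le(C\epsilon)^{s+1}$. For small $\epsilon$, (5) and (8) show that $\rho=\sum_{s\ge0}\rho_s$ converges and lies between $\mu/4$ and $2\mu$ on $[\delta/d,\infty)$.

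By the definition of $G$, for $1\le k\le d-1$,
$$\int\lambda^k(\lambda-\ell_k)\,d\rho_{s+1}=-\int\lambda^k\{W(\lambda)-W(\ell_k)\}\,d\rho_s .$$
Also, $\int\lambda^k(\lambda-\ell_k)\,d\rho_0=0$. Summing over $s$ gives $\int\Delta_k\,d\rho=0$, and Lemma 1(i) applies. ∎

## Appendix C Proof of Lemmas

### C.1 Lemma 1

If $T$ is changed by $b_k$ at $X=k$, $1\le k\le d-1$, its risk changes by
$$\frac1{Z(\lambda)U(\lambda)}\sum_kw_k\Big\{b_k^2\lambda^kU(\lambda)+\frac{2b_k}{U(\ell_k)}\Delta_k(\lambda)\Big\}. \tag{11}$$

(i) By the Rao–Blackwell theorem, it suffices to consider a function of $X$ whose risk is nowhere larger than that of $T$. The risk of $T$ tends to zero as $\lambda\to\infty$, so the competitor agrees with $T$ at $X=d$. If $X=0$ is possible, letting $\lambda\to0$ gives agreement there too. Multiplying (11) by $ZU$ and integrating against $\rho$ now shows that all $b_k$ vanish.

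(ii) Each ratio $\Delta_k/(\lambda^kU)$ has finite nonzero limits at $0$ and $\infty$. Considering the smallest and largest $k$ with $q_k\ne0$, we see that $\sum_{q_k\ne0}\lambda^kU$ is bounded by a multiple of $\sum_kq_k\Delta_k$. Hence $b_k=-\epsilon q_kU(\ell_k)/w_k$ makes (11) negative everywhere for small $\epsilon>0$.

(iii) The vector $(\Delta_k/\{(\lambda+\lambda^{d-1})U\})_{k=1}^{d-1}$ extends continuously to $[0,\infty]$. Its endpoint values are nonzero multiples of the first and last coordinate vectors. By (ii) and the separation theorem, zero is a finite convex combination of its values. The two endpoint values are linearly independent, so some interior point has positive weight. The interior weights, divided by $(\lambda+\lambda^{d-1})U$, define $\rho$. ∎

### C.2 Lemma 2

**Two approximations.** On $\Omega_\alpha$ we have $|\theta+s|\ge c_\alpha(|\theta|+s)$ for $1\le s\le n$. Put $\Lambda=\log\{(\theta+n)/(\theta+1)\}$. Compare the sum defining $\eta$ with an integral, use R2, and apply Cauchy's estimate with a larger $\alpha$. This gives
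$$\frac\eta\theta=\Lambda+O_\alpha\Big(\frac1{1+|\theta|}\Big),\qquad\eta'=\Lambda+O_\alpha(1),\qquad\theta\eta''=O_\alpha(1). \tag{12}$$
For $|\theta|\le\epsilon n$, with $\epsilon$ small, we have $\operatorname{Re}\Lambda\ge\log\{n/(2+2|\theta|)\}$ and $|\operatorname{Im}\Lambda|\le\pi$. In this region, therefore,
$$\eta=\theta\Lambda\{1+o(1)\},\qquad|\arg\Lambda|\le C/\log(1/\epsilon), \tag{13}$$
with $C$ absolute. In the rest of $\Omega_\alpha$, with $\zeta=\theta/n$,
$$\eta/d\to E(\zeta)\equiv\zeta\log(1+1/\zeta) \tag{14}$$
uniformly, together with derivatives. At infinity we use the coordinate $1/\zeta$.

**No critical points.** By (12), $|\eta'|\ge1$ for $|\theta|\le\epsilon_\alpha n$. Next, $E'=u-1+e^{-u}$, where $u=\log(1+1/\zeta)=u_1+\mathrm iu_2$ satisfies $u\ne0$ and $|u_2|<\pi$. This expression is nonzero for real $u$. A nonreal zero would require
$$e^{-u_1}=u_2/\sin u_2>1,\qquad u_2\cot u_2=1-u_1>1,$$
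which is impossible. At infinity, $E=1-1/(2\zeta)+\cdots$.

By (14), $\eta$ has no critical point in $\Omega_\alpha$. In particular, it is strictly increasing on $[0,\infty]$. For the function $\eta$ with $a=0$, we have $a_A=-\theta\eta''/(2\eta')$. This is analytic and bounded on $\Omega_\alpha$ by (12) and (14). Since $a_A(0)=0$ and $a_A(\infty)=1$, it satisfies R2.

**The image of the boundary.** Fix an absolute $\epsilon$ for which (13) gives $|\arg\Lambda|\le\pi/20$. On $\partial\Omega_\alpha\cap\{|\theta|\le\epsilon n\}$, we have $|\theta|\ge1/2$ and $|\arg\theta|\ge3\pi/4$. Hence, on this set,
$$|\eta|\ge c\log n,\qquad\operatorname{Re}\eta\le-|\eta|/2 .$$
The rest of $\partial\Omega_\alpha$, divided by $n$, approaches the two sides of $[-4/\pi,-\epsilon]$ as $n\to\infty$ and then $\alpha\to\pi$. The boundary values of $E$ are
$$E(-s\pm\mathrm i0)=\begin{cases}-s\log(1/s-1)\pm\mathrm i\pi s,&0<s<1,\\ \infty,&s=1,\\ -s\log(1-1/s),&s>1.\end{cases}$$
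They have negative real part for $s<1/2$, imaginary part of modulus at least $\pi/2$ for $1/2\le s<1$, and exceed $1$ for $s>1$. So they avoid $[0,1]\times[-5/4,5/4]$. By compactness, we can fix $\alpha$ and then $\kappa$ so that $d-\eta(\partial\Omega_\alpha)$ does not meet $\mathcal D$.

The map $d-\eta$ is therefore a proper local homeomorphism from the preimage of $\mathcal D$ in $\Omega_\alpha$ to $\mathcal D$. Since $\mathcal D$ is simply connected, the component containing $[0,\infty]$ is mapped bijectively onto it. The inverse $\theta(z)$ is injective, commutes with conjugation, and decreases on $(0,d)$. Hence it maps the upper half of $\mathcal D$ into the lower half-plane.

**The function $g$.** Put $h=\theta(d-\eta)/\eta$. For $|\theta|\le\epsilon n$, (13) shows that $0<|h|\le Cn$, and that $|\arg h|$ is arbitrarily small when $\epsilon$ is small and $n$ is large. Elsewhere in $\Omega_\alpha$, (14) and $\eta(\infty)=d$ give
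$$h/n\to H(\zeta)=\Big(\int_0^1\frac{ds}{\zeta+s}\Big)^{-1}-\zeta$$
uniformly. The function $H$ is positive at real $\zeta\notin[-1,0]$, and $H(\infty)=1/2$. By the Cauchy–Schwarz inequality, $\operatorname{Im}H>0$ when $\operatorname{Im}\zeta>0$.

Consequently, $h$ omits $(-\infty,0]$, $|h|\le Cn$, and $\arg h\le o(1)$ in the lower half-plane. The principal logarithm
$$g(z)=\log\frac{n^2}{2d\,h(\theta(z))}$$
has all the stated properties. ∎

### C.3 Lemma 3

For $p+\frac12<b<p+\frac32$, define
$$f_b(z)=\frac1{2\mathrm i}\int_{b-\mathrm id}^{b+\mathrm id}w(\zeta)\cot\pi(\zeta-z)\,d\zeta+\sum_{m\ge1}w(z-m)\mathbf 1\{x-m>b\}-w(z)\mathbf 1\{x<b\}.$$
The integral has period one. By the Plemelj formula, it jumps by $-w(z-m)$ when $z$ crosses $x=b+m$ from left to right. The other terms cancel these jumps. So $f_b$ is analytic inside $\mathcal R_p$, and $f_b(z+1)-f_b(z)=w(z)$.

Let $f$ be the average of $f_b$ over $b$. The cotangent is locally integrable in the plane and bounded away from the real axis. Hence $f\in\mathcal H_p$. The averaged integral and the sum are both $O(1/L)$, by the bound on $w$. ∎

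### C.4 Lemma 4

**Decay on vertical lines.** For $\frac12\le x\le d+\frac12$, put $v(x)=\min(x,d+1-x)$. Let $F=\log M-f_*$. With $\psi$ the digamma function,
$$F'(z)=\psi(z)-\psi(d+1-z)+\log d+g(z-\tfrac12).$$
For $y\ge0$ we have $\operatorname{Im}\psi(x+\mathrm iy)=\sum_{m\ge0}y/\{(x+m)^2+y^2\}\ge\arctan(y/x)$. By (2), for $0\le y\le d$,
$$-\partial_y\operatorname{Re}F=\operatorname{Im}F'\ge\{1-o(1)\}\Big(\arctan\frac yx+\arctan\frac y{d+1-x}\Big).$$
By convexity in $x$, the last bracket is at least $2\arctan\{2y/(d+1)\}$. Moreover,
$$\int_0^12\arctan(2s)\,ds=2\arctan2-\tfrac12\log5>1.409 .$$
Integration in $y$ gives
$$|M(x+\mathrm iy)|\le CM(x)e^{-c\min(y^2/v(x),\,|y|)},\qquad|M(x\pm\mathrm id)|\le M(x)e^{-1.4d}. \tag{15}$$

**The density and its moments.** Put $\lambda_k=\ell(k-\frac12)$ for $1\le k\le d$, with $\lambda_0=0$ and $\lambda_{d+1}=\infty$. Since $\ell_{k-1}<\lambda_k<\ell_k$,
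$$M(k)\lambda_k^{\,j-k}\le M(j)\qquad(1\le j,k\le d). \tag{16}$$
All vertical segments below run upward from $y=-d$ to $y=d$. Define contours as follows.

- For $1\le k\le d-1$, $\Gamma_k$ is the segment $x=k+\frac12$.
- $\Gamma_0$ is the segment $x=-\frac12$ together with a small positively oriented circle around $0$.
- $\Gamma_d$ is the segment $x=d+\frac32$ together with a small negatively oriented circle around $d+1$.

Set
$$\Phi(\lambda)=\frac1{2\pi\mathrm i}\int_{\Gamma_k}M(z)\lambda^{-z}dz\qquad(\lambda_k<\lambda\le\lambda_{k+1}).$$
Integrating over each interval and regrouping, we obtain for $1\le j\le d$
$$\int_0^\infty\lambda^j\Phi(\lambda)\frac{d\lambda}\lambda=\sum_{k=1}^d\frac1{2\pi\mathrm i}\Big(\int_{\Gamma_k}-\int_{\Gamma_{k-1}}\Big)M(z)\frac{\lambda_k^{\,j-z}}{z-j}\,dz. \tag{17}$$
Close each pair of contours by horizontal segments. The circles cancel the poles of $M$, and the only remaining residue is $M(j)$, from $k=j$.

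On the horizontal segments, $F'$ and $\log\lambda_k$ are $O(\log n)$. By (15) and (16), their total contribution is at most $n^Ce^{-1.4d}M(j)$. This proves the moment formula in (i).

**Positivity.** Put $\tau=d^2e^{g(d)}$. We claim that, uniformly for $\lambda_k<\lambda\le\lambda_{k+1}$,
$$\Phi(\lambda)\asymp\begin{cases}1,&k=0,\\ \sqrt{v(k)}\,M(k)\lambda^{-k},&1\le k\le d-1,\\ M(d)\,\tau\lambda^{-d-1},&k=d.\end{cases} \tag{18}$$
Every sequence of triples $(n,k,\lambda)$ with $n\to\infty$ has a subsequence of one of the following three kinds, so it suffices to treat these.

First, let $v=v(k)\to\infty$. For $x\in[k,k+\frac12]$, (1) and (2) give
$$F'(x)-\log\lambda=O(1/v),\qquad F''(x)\asymp1/v,\qquad F'''(x+\mathrm iy)=O(v^{-2}).$$
Substitute $y=\sqrt v\,s$ and use (15) for dominated convergence. This yields
$$\Phi(\lambda)\sim M(k)\lambda^{-k}\{2\pi F''(k+\tfrac12)\}^{-1/2}.$$

Second, let $k$ be fixed. Then $M(z)\to\Gamma(z)$, and $\lambda_j\to j-\frac12$ for fixed $j\ge1$. Dominated convergence and Mellin inversion give $\Phi(\lambda)=e^{-\lambda}+o(1)$. For $k=0$, domination follows from (15) and $M(z)=M(z+1)/\ell(z)$. The same bound gives $\Phi=r_0+O(\lambda^{1/2})$.

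Third, let $d-k$ be fixed. Then $M(d+1-w)/\{M(d)\tau^{1-w}\}\to\Gamma(w)$, and $\tau/\lambda_{d-j}\to j+\frac12$ for fixed $j\ge0$. In the same way,
$$\Phi(\lambda)=M(d)\tau\lambda^{-d-1}\{e^{-\tau/\lambda}+o(1)\}.$$
For $k=d$, domination uses the recurrence for $M$ and the bound $|\ell(d+\frac12+\mathrm iy)|\le C\tau(1+|y|)^C$, which follows from (1).

This proves (18), and completes (i).

**Proof of (ii).** Define $\Phi_f$ like $\Phi$, with $Mf$ in place of $M$, but use the segment $x=p+\frac12$ on the whole of $(0,\lambda_{p+1}]$. Put $\beta_f=\Phi_f/\Phi$. The computation (17) gives the stated moments for $j>p$.

The dominating bounds just used show that $|\Phi_f|\le C\Phi$ for $\lambda>\lambda_{p+1}$. For $\lambda\le\lambda_{p+1}$, (3), (15) and (18) give
$$|\Phi_f|\le C^{p+1}p!\,\lambda^{-p-1/2},\qquad\Phi\ge c\max(\lambda,1)^{-p}.$$
These imply the bound on $\beta_f$.

**Proof of (iii).** Let
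$$\Psi(\lambda)=\max_{1\le k\le d}\frac{\lambda^k}{M(k)},\qquad P_0(\lambda)=\prod_{j=1}^{n-1}\Big(1+\frac{2j\lambda}{n^2}\Big).$$
The maximum is attained at $k$ when $\ell_{k-1}\le\lambda\le\ell_k$. So $\lambda\Psi'/\Psi$ and $\lambda P_0'/P_0$ both equal $\phi(\lambda)+O(1)$. As $\Psi(1)\asymp P_0(1)\asymp1$, it follows that
$$|\log(\Psi/P_0)|\le C+C\log\lambda\qquad(\lambda\ge1).$$
By (18), $\Phi\ge c/(1+\lambda\Psi)$. Hence, for a sufficiently large fixed integer $s$, the polynomial $P=(1+\lambda)^sP_0=\prod_j(1+b_j\lambda)$ satisfies
$$\Phi\ge c/P,\qquad P(\lambda_k)\le n^C\lambda_k^k/M(k),\qquad\sum_j\sqrt{b_j}\le C\sqrt d. \tag{19}$$

Let $q=\sum_{k=1}^dq_k\lambda^k$ be a real polynomial, and put $Q(\zeta)=q(\zeta^2)/\zeta^2$. Let
$$S=\max_{\zeta\in\mathbb R}|Q(\zeta)|/P(\zeta^2),$$
attained at $\zeta_0\ge0$. The maximum principle in each half-plane gives
$$|Q(\zeta)|\le S\prod_j|1\mp\mathrm i\sqrt{b_j}\,\zeta|^2\qquad(\pm\operatorname{Im}\zeta\ge0). \tag{20}$$
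On $|\zeta-\zeta_0|\le d^{-1/2}$, the product is at most $CP(\zeta_0^2)$, by (19). Cauchy's estimate then yields a constant $c_0>0$ such that
$$|Q(\zeta)|/P(\zeta^2)\ge cS\qquad\text{on }[\zeta_0+c_0d^{-1/2},\ \zeta_0+2c_0d^{-1/2}].$$
Take $\delta_0=c_0^2$ and substitute $\lambda=\zeta^2$. We get
$$I(q)\equiv\int_{\delta_0/d}^\infty|q|\chi\,d\mu\ge cS/d .$$
By (20) and Cauchy's estimate on $|\lambda|=R$,
$$|q_k|\le Cd\,I(q)\,R^{1-k}\prod_j(1+\sqrt{b_jR})^2\qquad(R>0).$$

Choose $R=\lambda_k$, and use $(1+\sqrt u)^2\le2(1+u)$ and (19). This gives
$$M(k)|q_k|\le n^C2^dI(q).$$
For $k\le d/2$, choose instead $R=k^2/d$, and use (3) and (19). This gives
$$M(k)|q_k|\le(C_*d)^kI(q)$$
for a suitable $C_*\ge1$. For $k>d/2$, the first bound is already the smaller one. Thus $M(k)|q_k|\le A_kI(q)$ for every $k$.

By the Hahn–Banach theorem, the functional $q\mapsto M(k)q_k$ extends to $L^1([\delta_0/d,\infty),\chi\mu)$ with norm at most $A_k$. It is represented by a function bounded by $A_k$. Multiplying that function by $\chi$ gives $\beta_k$. ∎

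## References

Bertoin, J. and Yor, M. (2001). On subordinators, self-similar Markov processes and some factorizations of the exponential variable. *Electron. Commun. Probab.* 6, 95–106.

Brown, L. D. (1981). A complete class theorem for statistical problems with finite sample spaces. *Ann. Statist.* 9, 1289–1300.

Brown, L. D., Chow, M. and Fong, D. K. H. (1992). On the admissibility of the maximum-likelihood estimator of the binomial variance. *Canad. J. Statist.* 20, 353–358.

Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.* 3, 87–112.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* 80, 27–38.

Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.* 9, 1334–1338.

Hirose, M. Y. and Mano, S. (2021). Asymptotic moments matching to uniformly minimum variance unbiased estimation under Ewens sampling formula. arXiv:2105.11067.

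Johnson, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. *Ann. Math. Statist.* 42, 1579–1587.

Patie, P. and Savov, M. (2018). Bernstein-gamma functions and exponential functionals of Lévy processes. *Electron. J. Probab.* 23, no. 75.

Skibinsky, M. and Rukhin, A. L. (1989). Admissible estimators of binomial probability and the inverse Bayes rule map. *Ann. Inst. Statist. Math.* 41, 699–716.

Titchmarsh, E. C. (1939). *The Theory of Functions*, 2nd ed. Oxford University Press.

Watterson, G. A. (1974). The sampling theory of selectively neutral alleles. *Adv. Appl. Probab.* 6, 463–488.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.
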